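# Approximating the All-Subtree Kernel for Unordered Trees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels for unordered trees use restricted features, such as complete subtrees or subpaths, because the kernel whose features are all connected subtrees is #P-hard. We show that this obstacle concerns exact evaluation only. The all-subtree kernel has a fully polynomial randomized approximation scheme, with no restriction on degree, height, alphabet, or decay parameter. The main tool is a polynomial-size dictionary of subtrees that accounts for almost all of the symmetry among exponentially many features. For trees of logarithmic degree the scheme is deterministic, although we show that exact evaluation is #P-hard already for binary trees. For arbitrary degree, a deterministic scheme exists if and only if one exists for the permanent. For bounded degree we also construct an explicit random feature map, which makes prediction time independent of the number of support vectors.

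## 1. Introduction

### 1.1. Kernels and substructures

A convolution kernel (Haussler, 1999) compares two objects by counting the substructures they share. A learning machine sees only what these substructures reveal, so one wants the richest family for which the count can be obtained efficiently. For ordered trees, dynamic programming handles subtrees of arbitrary size and shape (Collins & Duffy, 2001; Kashima & Koyanagi, 2002). For graphs, the kernel on all subgraphs is NP-hard (Gärtner et al., 2003).

### 1.2. Kernels for unordered trees

Unordered trees lie between these cases. Kashima (2007) showed that their kernel with general subtree features is #P-hard, and fast kernels for them use much smaller families. Vishwanathan and Smola (2003) count complete subtrees. Kimura et al. (2011) count vertical paths, and Kimura and Kashima (2012) compute that kernel in linear time and give a prediction algorithm whose cost does not grow with the number of support vectors.

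Kimura and Kashima observe that neither family contains the other, and that the two kernels complement each other in experiments. Connected subtrees include both families, and their counts determine a tree up to isomorphism. Since learning does not require exact kernel values, it is natural to ask whether this full kernel can be approximated in polynomial time.

### 1.3. Proposed methods

There are two difficulties. The first is that children can be matched in many ways. A sum over matchings is a permanent, which can be approximated (Jerrum et al., 2004).

The second is symmetry. A recursion over matchings counts *isomorphisms* between subtrees, whereas the kernel counts *pairs of isomorphic subtrees*. For two stars with $n$ identical leaves, the pairs containing both centers number $\sum_j\binom nj^2\le4^n$, while the recursion returns $\sum_j\binom nj^2j!\ge n!$. To remove the excess, one apparently has to know which of exponentially many shapes appears below every child.

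We prove that polynomially many shapes suffice, and keep them in a *dictionary*. Symmetries among dictionary shapes are corrected exactly inside a larger permanent. All other symmetries are ignored. This is safe because replacing the part of an $n$-node tree below one node changes the symmetry factor of the remainder by a factor of at most $n$, however deep that node lies.

### 1.4. Contributions

This paper has three results.

1. We give a fully polynomial randomized approximation scheme for the all-subtree kernel of arbitrary unordered trees. It covers gapped subtrees and unrooted trees. For rooted trees of logarithmic degree it is deterministic (Sections 3 and 4).
2. For bounded degree, we give a polynomial-time random feature map and a prediction algorithm whose cost is independent of the number of support vectors (Section 5).
3. We prove that exact evaluation is #P-hard on binary trees, and that deterministic approximation on general trees is equivalent to deterministic approximation of the permanent (Section 6).

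## 2. All-Subtree Kernel for Unordered Trees

Trees are rooted, unordered, and node-labeled from an alphabet $\Sigma$. Each input tree has at most $n$ nodes, and each node has at most $d\ge1$ children. We write $\mathrm{Ch}(u)$ for the children of a node $u$, and $T_u$ for the complete subtree rooted at $u$.

A *shape* is an isomorphism class of trees. We write $t=\sigma[m]$ if the root of $t$ has label $\sigma$ and has $m(s)$ child subtrees of each shape $s$. The number of automorphisms of $t$ is
$$\mathrm{aut}(\sigma[m])=\prod_s m(s)!\,\mathrm{aut}(s)^{m(s)}.$$
Let $\mathrm{num}(T,t)$ be the number of connected node sets of $T$ with shape $t$. For rational $\lambda>0$, the *all-subtree kernel* is
$$K(T_1,T_2)=\sum_t\lambda^{|t|}\,\mathrm{num}(T_1,t)\,\mathrm{num}(T_2,t).\tag{1}$$

We treat a weighted generalization. An *occurrence* is a nonempty node set $S$ closed under lowest common ancestors. The ancestor order makes $S$ a tree, whose root we call $\mathrm{top}(S)$. We put $\mathrm{top}(\emptyset)=\bot$. An occurrence with top $u$ consists of $u$ together with, for each $c\in\mathrm{Ch}(u)$, either nothing or an occurrence in $T_c$.

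The input specifies nonnegative rationals $\rho(x)$ for all nodes $x$, and $g(c,z)$ for all non-root nodes $c$ and all $z\in T_c\cup\{\bot\}$. The weight of an occurrence is
$$\omega(S)=\prod_{x\in S}\Big(\rho(x)\prod_{c\in\mathrm{Ch}(x)}g\big(c,\mathrm{top}(S\cap T_c)\big)\Big).$$
Let $a_u(t)$ be the total weight of occurrences with top $u$ and shape $t$. For $u\in T_1$ and $v\in T_2$, define
$$k(u,v)=\sum_t a_u(t)a_v(t),\qquad K(T_1,T_2)=\sum_{u,v}k(u,v).\tag{2}$$
To recover Eq. (1), set $g(c,c)=g(c,\bot)=1$ and all other values of $g$ to zero, with $\rho=\lambda$ on $T_1$ and $\rho=1$ on $T_2$. Taking $g(c,z)=\gamma^{\mathrm{dist}(c,z)}$ instead gives a gapped kernel with penalty $\gamma$ per skipped node.

We write $\tilde x\approx_\varepsilon x$ if $e^{-\varepsilon}x\le\tilde x\le e^{\varepsilon}x$, and call $\varepsilon$ the *error* of $\tilde x$. Throughout, $0<\varepsilon\le1$. A fully polynomial randomized approximation scheme (FPRAS) returns such an estimate with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$. An FPTAS does so deterministically. We use the following result.

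**Fact (Jerrum et al., 2004).** *The permanent of a nonnegative rational matrix has an FPRAS.*

## 3. Dictionaries of Shapes

We first define dictionaries and give a condition under which they determine the kernel approximately. We then show how to compute with a given dictionary.

### 3.1. Relaxing the symmetry factor

A *match at $(u,v)$* is a label-preserving isomorphism $\varphi:S\to S'$ between occurrences with tops $u\in T_1$ and $v\in T_2$. Its shape is that of $S$, and its weight is $\omega(\varphi)=\omega(S)\omega(S')$. Two occurrences of shape $t$ are joined by exactly $\mathrm{aut}(t)$ matches. Hence $k(u,v)=\sum_\varphi\omega(\varphi)/\mathrm{aut}(\varphi)$, where $\mathrm{aut}(\varphi)$ refers to the shape of $\varphi$.

A *dictionary* is a finite set $D$ of shapes that contains the child shapes of each of its members. Its *frontier* $\partial D$ consists of the shapes outside $D$ all of whose child shapes lie in $D$. Define
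$$\mathrm{aut}_D(\sigma[m])=\prod_{s\in D}m(s)!\ \prod_s\mathrm{aut}_D(s)^{m(s)}.\tag{3}$$
Then $\mathrm{aut}_D\le\mathrm{aut}$, with equality on $D\cup\partial D$. The *relaxed weight* of a match is $\omega(\varphi)/\mathrm{aut}_D(\varphi)$. Let $Z_D(u,v)$ be the total relaxed weight of matches at $(u,v)$, so that
$$Z_D(u,v)=\sum_t a_u(t)a_v(t)\frac{\mathrm{aut}(t)}{\mathrm{aut}_D(t)}\ \ge\ k(u,v).\tag{4}$$
We call $D$ *$\delta$-saturated* if
$$a_x(t)a_y(t)\le\delta Z_D(x,y)\quad\text{for all }x\in T_1,\ y\in T_2,\ t\in\partial D.$$
This condition concerns individual shapes. The next theorem shows that it controls the entire sum.

**Theorem 1.** *If $D$ is $\delta$-saturated, then for all $u,v$,*
$$(1-n^3\delta/2)\,Z_D(u,v)\le k(u,v)\le Z_D(u,v).$$

The proof uses the following replacement bound.

**Lemma 1.** *Let $C$ be a tree with a marked leaf, and let $C[s]$ be the result of replacing that leaf by a shape $s$. There is a number $\kappa>0$, independent of $s$, such that*
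$$\mathrm{aut}_D(C[s])=\kappa\,\mu(s)\,\mathrm{aut}_D(s),\qquad 1\le\mu(s)\le|C[s]|.$$

**Proof.** Let $x_0,\dots,x_h$ be the path from the root of $C[s]$ to the root of the inserted copy of $s$, and let $t_i$ be the complete subtree at $x_i$. If $t_i\in D$, let $\mu_i$ be the number of children of $x_{i-1}$ whose subtree has shape $t_i$. Otherwise let $\mu_i=1$.

By Eq. (3), $\mathrm{aut}_D(t_{i-1})=\kappa_i\mu_i\,\mathrm{aut}_D(t_i)$, where $\kappa_i$ is the value of $\mathrm{aut}_D$ on $t_{i-1}$ with the subtree at $x_i$ deleted. This value does not depend on $s$. Also $1\le\mu_i\le|t_{i-1}|/|t_i|$. The upper bounds telescope, so $\mu(s)=\prod_i\mu_i\le|t_0|$. ∎

**Proof of Theorem 1.** Assume $Z_D(u,v)>0$, and draw a match $\varphi:S\to S'$ at $(u,v)$ with probability proportional to its relaxed weight. Then
$$k(u,v)\ge Z_D(u,v)\Pr[\mathrm{aut}_D(\varphi)=\mathrm{aut}(\varphi)].$$

If the two factors differ, then two siblings in $S$ carry the same shape outside $D$. Every shape outside $D$ has a complete subtree in $\partial D$, namely a smallest one outside $D$. Hence, for some nodes $x,x'\in T_1$, neither an ancestor of the other, the following event $E_{x,x'}$ occurs: both nodes lie in $S$, and $S\cap T_x$ and $S\cap T_{x'}$ have the same shape, which belongs to $\partial D$.

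Fix such $x,x'$. Condition on $x,x'\in S$, on $y=\varphi(x)$, and on the restriction of $\varphi$ to $S\setminus T_x$. This fixes the shape $t$ of $S\cap T_{x'}$, and we may assume $t\in\partial D$.

The remaining part $\psi$ of $\varphi$ can be any match at $(x,y)$, and $\omega(\varphi)$ is a fixed multiple of $\omega(\psi)$. By Lemma 1, the conditional probability of $\psi$ is proportional to its relaxed weight divided by a number in $[1,n]$. The matches at $(x,y)$ of shape $t$ have total relaxed weight $a_x(t)a_y(t)$, since $t\in\partial D$. The conditional probability of $E_{x,x'}$ is therefore at most
$$\frac{a_x(t)a_y(t)}{Z_D(x,y)/n}\le n\delta.$$
A union bound over fewer than $n^2/2$ pairs finishes the proof. ∎

### 3.2. Balanced sums as permanents

The following problem arises at each pair of nodes. We have $d$ left slots, $d$ right slots, and a finite set $\mathcal C$ of colors. Each slot $c$ has a weight $b_c(s)\ge0$ for each color $s$. Each left slot $i$ and right slot $j$ have a pair weight $R_{ij}\ge0$. Some colors $s$ have a prescribed multiplicity $p(s)\in\{0,\dots,d\}$.

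A *configuration* is a partial matching between left and right slots, together with a coloring of all unmatched slots. Each color must be used equally often on the two sides, and exactly $p(s)$ times on each side if $p(s)$ is prescribed. The weight of a configuration is the product of its pair weights and color weights. The *balanced sum* is the total weight of all configurations.

**Lemma 2.** *A balanced sum equals the permanent of a nonnegative matrix of order $d(2|\mathcal C|+1)$ divided by a positive integer, both constructible in polynomial time. It can also be computed exactly with $2^{O(d)}(|\mathcal C|+1)$ arithmetic operations.*

**Proof.** Take a row for each left slot $i$ and a column for each right slot $j$, with entry $R_{ij}$. For each color $s$, add the following, with all unspecified entries zero.

- For each left slot $i$, add a column $X_{i,s}$ with entry $b_i(s)$ in row $i$.
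- For each right slot $j$, add a row $(j,s)$ and a column $Y_{j,s}$. This row has entry $b_j(s)$ in column $j$ and entry $1$ in column $Y_{j,s}$.
- Add $d$ *hub rows*. If $p(s)$ is not prescribed, each has entry $1$ in all columns $X_{\cdot,s}$ and $Y_{\cdot,s}$. Otherwise, $d-p(s)$ of them have entry $1$ in all columns $X_{\cdot,s}$, and the other $p(s)$ have entry $1$ in all columns $Y_{\cdot,s}$.

In a perfect matching, the partners of the original rows and columns define a partial matching of slots and a coloring of the remaining slots, with the same weight. Suppose color $s$ is used $l$ times on the left and $r$ times on the right. Row $(j,s)$ must take $Y_{j,s}$ exactly when $j$ does not have color $s$. The hubs must therefore cover $d-l$ columns $X_{\cdot,s}$ and $r$ columns $Y_{\cdot,s}$.

Without a prescription, this is possible exactly when $l=r$, in $d!$ ways. With one, it is possible exactly when $l=r=p(s)$, in $p(s)!\,(d-p(s))!$ ways. Thus every configuration is counted the same number of times.

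For exact computation, process the colors one at a time, keeping the total weight for each pair of sets of already colored left and right slots. Each color requires at most $9^d$ transitions. Finish by multiplying by the permanents of the remaining submatrices of $R$, all of which can be tabulated with $2^{O(d)}$ operations. ∎

### 3.3. Evaluating a dictionary

Write $D=\{s_1,\dots,s_q\}$, and fix nodes $u\in T_1$, $v\in T_2$ with the same label $\sigma$. Pairs with different labels have no matches.

A *prefix* is a sequence $p\in\{0,\dots,d\}^j$ with $0\le j\le q$. It *covers* the shapes $\sigma[m]$ for which $m$ is supported on $D$ and $m(s_i)=p_i$ for $i\le j$. A prefix of length $q$ covers exactly one shape. Put
$$F_{uv}(p)=\sum_{t\text{ covered by }p}a_u(t)a_v(t).$$

An *exit prefix* is one that covers no member of $D$, while each of its proper prefixes does. Exit prefixes cover only frontier shapes. Each frontier shape with $a_u(t)>0$ is covered by exactly one of them. There are at most $(d+1)q^2+1$ exit prefixes, and they can be read from the trie of multiplicity vectors of the members of $D$ with root label $\sigma$.

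An *$\eta$-oracle* returns balanced sums and nonnegative $d\times d$ permanents with error $\eta$.

**Lemma 3.** *With an $\eta$-oracle, every $Z_D(u,v)$ and any given $F_{uv}(p)$ can be computed with error $2n\eta$, in time polynomial in the input length, $|D|$, and $1/\eta$.*

**Proof.** Let $L(u,v)$ be the total relaxed weight of matches at $(u,v)$ with shape outside $D$. Then
$$Z_D(u,v)=L(u,v)+\sum_{t\in D}a_u(t)a_v(t).$$
We compute $L$ and the values $a_u(t)$, $t\in D$, bottom-up.

Use the children of a node as its slots, padded to $d$ with dummy slots. The colors are $D\cup\{\bot\}$. For children $c$ and $c'$, set
$$b_c(\bot)=g(c,\bot),\qquad b_c(s)=\sum_{x\in T_c}g(c,x)a_x(s),$$
$$R_{cc'}=\sum_{x\in T_c}\sum_{y\in T_{c'}}g(c,x)g(c',y)L(x,y).$$
A dummy slot has $b_c(\bot)=1$ and all other weights zero.

*Computing $a_u(t)$.* Let $t=\sigma[m]\in D$ and $m(\bot)=d-\sum_{s\in D}m(s)$. If $u$ does not have label $\sigma$, or $m(\bot)<0$, then $a_u(t)=0$. Otherwise form the $d\times d$ matrix with $m(s)$ copies of the column $(b_c(s))_c$ for each color $s$. Then $a_u(t)$ is its permanent multiplied by $\rho(u)/\prod_{s\in D\cup\{\bot\}}m(s)!$.

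*Computing $F_{uv}$ and $L$.* A match at $(u,v)$ induces a configuration. A slot has color $\bot$ if its part of the occurrence is empty, and color $s$ if that part has shape $s\in D$. The other slots are paired as the match dictates.

Fix a configuration that uses each $s\in D$ exactly $m(s)$ times per side. A match inducing it is specified by three choices:

1. for each pair of slots, a match between their subtrees with shape outside $D$;
2. for each slot of color $s\in D$, an occurrence of shape $s$;
3. for each $s\in D$, a bijection between its left and right slots, with an isomorphism for each resulting pair.

The third choice has $\prod_{s\in D}m(s)!\,\mathrm{aut}(s)^{m(s)}$ possibilities. This cancels the contribution of these children to Eq. (3). Hence the relaxed weights of these matches sum to $\rho(u)\rho(v)$ times the weight of the configuration.

It follows that $F_{uv}(p)$ is $\rho(u)\rho(v)$ times the balanced sum with prescription $p$ and $R=0$. A match with shape outside $D$ either has a frontier shape or induces at least one pair of slots, but not both. Splitting the second case by the first paired left slot gives
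$$L(u,v)=\sum_{p\text{ exit}}F_{uv}(p)+\rho(u)\rho(v)\sum_{i=1}^dB_i.$$
Here $B_i$ is the balanced sum without prescription in which the pair weights of left slots $1,\dots,i-1$ and the color weights of left slot $i$ are set to zero.

*Errors.* No formula uses subtraction, and each slot enters each term of a permanent or balanced sum exactly once. Each oracle call adds error $\eta$. By induction, $a_u(t)$ has error at most $\eta|T_u|$, and $F_{uv}(p)$, $L(u,v)$ and $Z_D(u,v)$ have error at most $\eta(|T_u|+|T_v|)$.

All nonzero values have logarithms of polynomial magnitude. We round oracle answers to $O(\log(2/\eta))$ significant bits, including this rounding in the oracle's error. All bit lengths then remain polynomial. ∎

## 4. Polynomial-time Algorithm for Approximating the Kernel

It remains to find a small saturated dictionary. The frontier can be exponentially large, so Algorithm 1 searches it by prefixes, abandoning a prefix as soon as its mass is small.

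> **Algorithm 1.** Approximating Eq. (2)
>
> **Input:** Weighted trees $T_1,T_2$ and an accuracy $\varepsilon$
> **Output:** Estimates of all $k(u,v)$ and of $K(T_1,T_2)$
>
> 1. Set $D=\emptyset$, $\delta=\varepsilon/(2n^3)$, and $\eta=\varepsilon/(8n)$.
> 2. Compute estimates $\tilde Z(u,v)$ of all $Z_D(u,v)$ by Lemma 3.
> 3. For each equally labeled pair $(u,v)$, put its exit prefixes on a stack. While the stack is nonempty, pop a prefix $p$ and estimate $F_{uv}(p)$ by Lemma 3.
>    - If $\tilde F_{uv}(p)\le\frac\delta2\tilde Z(u,v)$, discard $p$.
>    - Otherwise, if $p$ is shorter than $|D|$, push its $d+1$ one-step extensions.
>    - Otherwise, add the shape covered by $p$ to $D$ and return to Step 2.
> 4. Return the values $\tilde Z(u,v)$ and their sum.

**Theorem 2.** *With an $\eta$-oracle, Algorithm 1 runs in time polynomial in the input length and $1/\varepsilon$, and its estimates have error at most $\varepsilon$. Consequently:*

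*(a) The kernel (2), and in particular the all-subtree kernel, has an FPRAS.*

*(b) It can be approximated deterministically in time $2^{O(d)}$ times a polynomial in the input length and $1/\varepsilon$.*

*(c) It has an FPTAS if the nonnegative permanent has one.*

**Proof.** If $Z_D(u,v)=0$, every prefix for $(u,v)$ is discarded. Otherwise the ratio $\tilde F_{uv}(p)/\tilde Z(u,v)$ is within a factor $e^{4n\eta}<2$ of its true value. Thus every examined prefix with $F_{uv}(p)>\delta Z_D(u,v)$ is kept, and every kept prefix satisfies
$$F_{uv}(p)>\tfrac\delta4Z_D(u,v)\ge\tfrac\delta4k(u,v).\tag{5}$$

*Running time.* Only frontier shapes are added, so $D$ remains a dictionary. By Eq. (5), a shape added for the pair $(u,v)$ contributes more than a $\delta/4$ fraction of $k(u,v)$. This property does not depend on $D$, and fewer than $4/\delta$ shapes have it. Hence at all times
$$|D|\le4n^2/\delta=8n^5/\varepsilon.$$
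Within one search, distinct prefixes of equal length cover disjoint sets of shapes. By Eq. (5), fewer than $4/\delta$ prefixes of each length are kept. The number of rounds and the work per round are therefore polynomial.

*Accuracy.* Suppose a frontier shape $t$ has $a_u(t)a_v(t)>\delta Z_D(u,v)$. Its exit prefix and all longer prefixes covering it would be kept, so the round must add some shape. The final dictionary is thus $\delta$-saturated. Theorem 1 gives
$$k(u,v)\le Z_D(u,v)\le\frac{k(u,v)}{1-\varepsilon/4}\le e^{\varepsilon/2}k(u,v).\tag{6}$$
Lemma 3 adds error $2n\eta=\varepsilon/4$.

*The oracle.* For (a), use Lemma 2 and the FPRAS for the permanent. Take medians of repeated calls so that all calls succeed together with probability at least $3/4$, and stop any run that exceeds the time bound. For (b), use the exact algorithm of Lemma 2. For (c), use the assumed FPTAS. ∎

The general weights also let us sample common subtrees and dispense with roots.

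**Corollary 1.** *If $k(u,v)>0$, a pair of equally shaped occurrences $(S,S')$ with tops $u,v$ can be sampled in polynomial time, within total variation distance $\varepsilon$ of the distribution proportional to $\omega(S)\omega(S')$. Moreover, the kernel (1) for unrooted trees and unrooted shapes has an FPRAS.*

**Proof.** We can impose $x\notin S$ by setting $\rho(x)=0$. For $x\in T_u\setminus\{u\}$, we can impose $x\in S$ as follows. For each $c\ne u$ on the path from $u$ to $x$, set $g(c,z)=0$ unless $z$ is a node of that path. These changes preserve the weights of occurrences that satisfy the condition and give all others weight zero. The same applies to $S'$.

Now decide the membership of the at most $2n$ nodes one at a time, as in Jerrum et al. (1986). Theorem 2 estimates each conditional probability with error and failure probability a sufficiently small multiple of $\varepsilon/n$. This gives the sampler.

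For unrooted trees, let $k^*(u,v)$ be $k(u,v)$ after rooting the trees at $u$ and $v$. Then
$$Y=\sum_{u,v}k^*(u,v)=\sum_{(S,S')}\lambda^{|S|}N(S,S').$$
The last sum runs over isomorphic pairs of connected sets, and $N(S,S')\in[1,n^2]$ counts the choices of roots that make them isomorphic as rooted trees. It is computable in polynomial time. The desired kernel is $Y\cdot\mathbb E[1/N]$, where $(u,v)$ is drawn in proportion to $k^*(u,v)$ and $(S,S')$ is drawn as above. Since $1/N\in[n^{-2},1]$, averaging $O(n^2/\varepsilon^2)$ sufficiently accurate samples gives an FPRAS. ∎

## 5. Fast Prediction

In this section $d$ is a constant and the kernel is Eq. (1). We count exact arithmetic operations, including square roots and Gaussian samples.

Let $\mathcal H$ be the real inner product space with an orthonormal basis vector $e_t$ for each shape with at most $n$ nodes and at most $d$ children per node. The feature vector of $T$ is
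$$\Phi(T)=\sum_t\lambda^{|t|/2}\,\mathrm{num}(T,t)\,e_t.$$
A trained machine evaluates $f(T)=\langle w,\Phi(T)\rangle$, where $w=\sum_i\alpha_i\Phi(T_i)$. We compress $\mathcal H$ by a random linear map. The point is that each tree can use its own dictionary while all trees share the same map.

**Theorem 3.** *There is a random linear map $Q:\mathcal H\to\mathbb C^M$, with $M=\lceil16n^3/\varepsilon^2\rceil$ and a description that can be sampled in polynomial time, such that:*

*(i) For all $w,z\in\mathcal H$,*
$$\mathbb E\big(\mathrm{Re}\langle Qw,Qz\rangle-\langle w,z\rangle\big)^2\le\varepsilon^2\|w\|^2\|z\|^2.$$

*(ii) For each tree $T$ and $0<\eta\le1$, there is $\Phi_\eta(T)\in\mathcal H$, independent of $Q$, with $\|\Phi_\eta(T)-\Phi(T)\|\le\eta\|\Phi(T)\|$. The vector $Q\Phi_\eta(T)$ is computable in time polynomial in $n,|\Sigma|,1/\varepsilon,1/\eta$.*

**Proof.** For a complex inner product space $X$, put $\Gamma(X)=\mathbb C^\Sigma\otimes\bigoplus_{j=0}^dX^{\otimes j}$. Define the symmetric multilinear bracket
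$$[\sigma;x_1,\dots,x_j]=e_\sigma\otimes\frac1{\sqrt{j!}}\sum_{\pi\in\mathfrak S_j}x_{\pi(1)}\otimes\dots\otimes x_{\pi(j)}\in\Gamma(X).$$
Brackets with different $\sigma$ or $j$ are orthogonal. Otherwise their inner product is the permanent of the matrix of inner products of their arguments.

Let $X=\mathbb C^M$. Choose independent matrices $G_0,\dots,G_{n-1}:\Gamma(X)\to X$ with independent circular complex Gaussian entries of variance $1/M$. For a shape $t$ with root label $\sigma$ and child shapes $t_1,\dots,t_j$, set
$$\xi_n(t)=0,\qquad\xi_h(t)=G_h[\sigma;\xi_{h+1}(t_1),\dots,\xi_{h+1}(t_j)],\qquad Qe_t=\frac{\xi_0(t)}{\sqrt{\mathrm{aut}(t)}}.$$

*(i)* Define $y_h(t)\in\Gamma^h(X)$ by replacing each complete subtree $s$ at depth $h$ of $t$ with $\xi_h(s)$, and taking nested brackets at the nodes of smaller depth. Then $y_0(t)=\xi_0(t)$. The vectors $y_n(t)$ are not random, since no node has depth $n$. Induction with the permanent formula shows that they are orthogonal and that $\|y_n(t)\|^2=\mathrm{aut}(t)$.

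For a unit vector $z\in\mathcal H$, put $z_h=\sum_t\langle z,e_t\rangle y_h(t)/\sqrt{\mathrm{aut}(t)}$. Thus $\|z_n\|=1$ and $z_0=Qz$.

Expanding the outer $h$ copies of $\Gamma$ gives an orthogonal decomposition
$$\Gamma^{h+1}(X)=\bigoplus_\tau\Gamma(X)^{\otimes J(\tau)}.$$
Here $\tau$ ranges over ordered trees with labeled nodes at depths below $h$ and $J(\tau)$ unlabeled leaves at depth $h$. We have $z_h=P_hz_{h+1}$, where $P_h=\bigoplus_\tau G_h^{\otimes J(\tau)}$. The vector $z_{h+1}$ is independent of $G_h$ and lies in the summands with $J(\tau)\le n$.

Wick's formula for complex Gaussians gives
$$\mathbb E\,(G_h^*G_h)^{\otimes J}=\sum_{\pi\in\mathfrak S_J}M^{\mathrm{cycles}(\pi)-J}U_\pi,$$
where the unitary $U_\pi$ permutes tensor factors. The identity permutation has coefficient $1$, and all coefficients sum to $\prod_{i<J}(1+i/M)$. For $J\le2n$, this operator is therefore within $\theta=e^{2n^2/M}-1\le\varepsilon^2/(4n)$ of the identity in operator norm.

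Apply this bound to $z_{h+1}$ and to $z_{h+1}\otimes z_{h+1}$. Conditionally on $z_{h+1}$,
$$\mathbb E\|z_h\|^2\ge(1-\theta)\|z_{h+1}\|^2,\qquad\mathbb E\|z_h\|^4\le(1+\theta)\|z_{h+1}\|^4.$$
Consequently,
$$\mathbb E(\|Qz\|^2-1)^2\le(1+\theta)^n-2(1-\theta)^n+1\le4n\theta\le\varepsilon^2.$$
For unit $w,z$, use $4\,\mathrm{Re}\langle Qw,Qz\rangle=\|Q(w+z)\|^2-\|Q(w-z)\|^2$. The root mean square error is at most $\varepsilon(\|w+z\|^2+\|w-z\|^2)/4=\varepsilon$. Scaling proves (i).

*(ii)* Run the deterministic version of Algorithm 1 on two copies of $T$ with accuracy $\eta^2$, and let $D$ be its final dictionary. Put $r_t=\mathrm{aut}(t)/\mathrm{aut}_D(t)\ge1$. Obtain $\Phi_\eta(T)$ by multiplying coordinate $t$ of $\Phi(T)$ by $\sqrt{r_t}$. Since $(\sqrt{r_t}-1)^2\le r_t-1$, Eqs. (4) and (6) give
$$\|\Phi_\eta(T)-\Phi(T)\|^2\le\sum_{u,v}\big(Z_D(u,v)-k(u,v)\big)\le\eta^2K(T,T).$$

Now use $\rho=\sqrt\lambda$ in the definition of $a_u$, and put
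$$V_h(u)=\sum_t\frac{a_u(t)\,\xi_h(t)}{\sqrt{\mathrm{aut}_D(t)}},\qquad\text{so that}\qquad Q\Phi_\eta(T)=\sum_uV_0(u).$$
For $s\in D$, let $V_h(u,s)$ be the term $t=s$. It is computable from the recursions for $a_u$ and $\xi_h$. Let $V_h(u,*)=V_h(u)-\sum_{s\in D}V_h(u,s)$. If $u$ has label $\sigma$, multilinearity and Eq. (3) give
$$V_h(u)=\sqrt\lambda\;G_h\sum_{\chi:\mathrm{Ch}(u)\to D\cup\{*,\bot\}}\frac{\big[\sigma;\,(V_{h+1}(c,\chi(c)))_{c:\,\chi(c)\ne\bot}\big]}{\prod_{s\in D}\sqrt{|\chi^{-1}(s)|!}},$$
with $V_n=0$. There are at most $(|D|+2)^d$ terms, each of dimension $O(|\Sigma|M^d)$. This is polynomial for constant $d$. ∎

To predict, choose $\eta$ with $\eta\sum_i|\alpha_i|\|\Phi(T_i)\|\le\varepsilon$, and store the single vector $W=\sum_i\alpha_iQ\Phi_\eta(T_i)$. It equals $Qw'$ for some nonrandom $w'$ with $\|w'-w\|\le\varepsilon$. For a new tree $T$, return $\mathrm{Re}\langle W,Q\Phi_\varepsilon(T)\rangle$. By Theorem 3 and Chebyshev's inequality, with probability at least $3/4$ this differs from $f(T)$ by at most
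$$6\varepsilon(1+\|w\|)\sqrt{K(T,T)}.$$
Neither the stored model nor the prediction time grows with the number of support vectors.

## 6. Hardness Results

We show that Theorem 2(b) cannot be made exact unless #P is solvable in polynomial time, and that Theorem 2(c) has a converse. Both results concern Eq. (1) with $\lambda=1$.

### 6.1. Exact evaluation on binary trees

On binary trees, sums over matchings of children are trivial. Symmetry alone still makes the kernel hard.

**Theorem 4.** *Computing $K(T_1,T_2)$ is #P-hard under polynomial-time Turing reductions, even for $d=2$ and a fixed alphabet.*

**Proof.** For trees $A,B$ with roots $u,v$, put $w(t)=a_u(t)a_v(t)$ and $W_r(A,B)=\sum_tw(t)^r$.

*Kernel values give power sums.* First,
$$W_1(A,B)=K(A,B)-\sum_cK(A_c,B)-\sum_{c'}K(A,B_{c'})+\sum_{c,c'}K(A_c,B_{c'}),$$
where $c\in\mathrm{Ch}(u)$ and $c'\in\mathrm{Ch}(v)$.

Let $A^+$ consist of a new root, with a fixed label, above two copies of $A$. At this root, the shape with one child $t$ occurs $2a_u(t)$ times. The shape with children $t\ne t'$ occurs $2a_u(t)a_u(t')$ times, and the shape with children $t,t$ occurs $a_u(t)^2$ times. Writing $W_r=W_r(A,B)$, we obtain
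$$W_r(A^+,B^+)=1+4^rW_r+\frac{4^r}2\big(W_r^2-W_{2r}\big)+W_{2r}.$$
For $r\ge1$ the coefficient of $W_{2r}$ is nonzero, so we can solve for it. By induction, $W_{2^j}(A,B)$ is obtained from $W_1$ on the pairs produced by at most $j$ applications of $+$. These trees are binary and $O(2^j)$ times larger. A kernel oracle therefore gives $W_r$ in polynomial time for every polynomially bounded power of two $r$.

*Power sums count independent sets.* Counting independent sets is #P-hard (Provan & Ball, 1983). Take a graph on vertices $1,\dots,N$ with $m\ge1$ edges, and choose $h$ with $3m\le2^h<6m$.

The tree $B$ starts with a path of $h+1$ nodes labeled `R`, followed by a path of $N$ nodes labeled `S`. Each `S`-node also has a child `P`, which has one child `Q`. That node has two children labeled `0` and `1`. Below each of these hangs a path of three `E`-nodes.

The tree $A$ starts with a complete binary tree of `R`-nodes of height $h$. Below $3m$ of its leaves we attach one *branch* each. There is one branch for each edge and each assignment of bits to its endpoints other than $(1,1)$. The branch *allows* only the assigned bit at those endpoints, and both bits at other vertices.

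A branch is a path of $N$ `S`-nodes. The $i$-th also has a child `P`, with one `Q`-child for each bit allowed at vertex $i$. This `Q`-node has a single child labeled with that bit. The bit node is the root of a complete binary tree of height three whose other nodes are labeled `E`.

Siblings in $B$ have distinct labels. Hence at most $2^{|B|}$ shapes occur at its root, each exactly once. Consider such a shape $t$, and put $w_*=m8^N$.

- If $t$ has no `S`-node, then $w(t)<6m\le\frac34w_*$.
- If $t$ contains both bits at some vertex, then $w(t)=0$.
- If $t$ has an `S`-node but no bit at some vertex, then in each branch that vertex contributes a factor of at most $2$, and every other vertex at most $8$. Thus $w(t)\le3m\cdot2\cdot8^{N-1}=\frac34w_*$.
- Otherwise $t$ assigns one bit to every vertex. If it has $e$ nodes labeled `E`, then $w(t)$ is $2^e$ times the number of edges not assigned $(1,1)$.

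So the shapes with $w(t)=w_*$ correspond bijectively to independent sets, and all others have $w(t)\le(1-\frac1{4m})w_*$. Let $r$ be the least power of two with $r\ge4m|B|$. The other shapes contribute at most $(2/\mathrm e)^{|B|}<1$ to $W_r/w_*^r$. The number of independent sets is therefore $\lfloor W_r/w_*^r\rfloor$. ∎

### 6.2. Deterministic approximation

**Theorem 5.** *The all-subtree kernel has an FPTAS if and only if the nonnegative permanent has an FPTAS.*

**Proof.** One direction is Theorem 2(c). For the other, it suffices to treat 0/1 matrices, since an FPTAS for them gives one for all nonnegative rational matrices (see Kudria et al., 2026, Corollary B.3).

Let $X$ be an $N\times N$ 0/1 matrix, $N\ge2$. We start from the usual encoding of bipartite matching by trees. The *skeleton* of $T_1$ has a root `R` with $N$ children labeled `C`. The $i$-th of these has a child labeled $j$ whenever $X_{ij}=1$. The skeleton of $T_2$ is built in the same way from the identity matrix. Let $\nu$ be the total size of the two skeletons. Give every numbered node $\ell$ leaf children, labeled $\mathtt E_1,\dots,\mathtt E_\ell$.

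Consider isomorphic connected sets $S\subseteq T_1$ and $S'\subseteq T_2$. At most $\ell N^3$ pairs consist of single added leaves. Every other pair is determined by its two skeleton parts and the added leaves of $S'$, because the numbered labels in $S'$ are distinct.

If $S'$ contains all $N$ numbered nodes, the skeleton part of $S$ is a perfect matching of $X$. There are exactly $\mathrm{per}(X)\,2^{\ell N}$ such pairs. The remaining pairs number at most $2^{\nu+\ell(N-1)}$. Hence
$$0\le2^{-\ell N}K(T_1,T_2)-\mathrm{per}(X)\le2^{\nu-\ell}+\ell N^32^{-\ell N}.$$
The right side is at most $\varepsilon/2$ for some $\ell=O(\nu+\log(1/\varepsilon))$. A matching algorithm detects $\mathrm{per}(X)=0$. Otherwise $\mathrm{per}(X)\ge1$, so an estimate of $K$ with error $\varepsilon/2$ gives an estimate of $\mathrm{per}(X)$ with error $\varepsilon$. ∎

## 7. Related Work

Linear-time kernels for unordered trees use complete subtrees (Vishwanathan & Smola, 2003) or subpaths (Kimura & Kashima, 2012; see also the corrected algorithm of Shin & Ishikawa, 2018). For general subtrees, the known result is the hardness theorem of Kashima (2007). We know of no earlier approximation scheme for Eq. (1). Goldberg and Jerrum (2000) proved hardness of a different quantity, the number of distinct subtree shapes in one tree.

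Recursions over matchings of children appear in subtree isomorphism (Matula, 1978) and in tree-pattern graph kernels (Ramon & Gärtner, 2003). The closest algorithmic work is by Cheng et al. (2026), who apply the permanent FPRAS recursively to approximate a likelihood ratio for correlated random trees. In our setting, such a recursion corresponds to the empty dictionary. It estimates $Z_\emptyset$, which can exceed the kernel by a superexponential factor.

Several of our tools adapt familiar ideas. The hubs in Lemma 2 follow the degree-constraint gadgets of Tutte (1954). The prefix search follows the search for large Fourier coefficients of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Recursive random embeddings were used for ordered tree kernels by Zanzotto and Dell'Arciprete (2012) and for polynomial kernels by Ahle et al. (2020). What makes these tools apply to Eq. (1) is Theorem 1.

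## 8. Conclusion

The full subtree kernel of unordered trees can be approximated to any relative accuracy in polynomial time. Of its two sources of hardness, symmetry can be handled deterministically by a small dictionary, and matching is exactly as hard to approximate as the permanent. At bounded degree, the same dictionary yields an explicit feature map.

These are complexity results. The polynomials have high degree, and we make no claim about practical speed. It remains open how small dictionaries can be made, and whether an efficiently computable feature map exists at unbounded degree.
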